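# Lexleader Constraints and Polynomial Delay: A Threshold between Two and Three Involutions

Claude

*Autonomous unpublished manuscript*

## Abstract

Januschowski, Smith and van Dongen state that a tractable conservative class of constraint satisfaction problems (CSPs) keeps polynomial delay when lexleader constraints for involutions are added. We show that this is false unless $\mathcal P=\mathcal{NP}$, and we determine how many constraints can be added when the variable order is part of the input. Two involutions, or one arbitrary variable symmetry, preserve polynomial delay in every such class. With three involutions, it is $\mathcal{NP}$-complete to decide whether more than one solution remains. This holds for binary CSPs that have both the broken triangle property and a perfect microstructure. In contrast, CSPs with bounded degree of cyclicity keep polynomial delay under any fixed number of lexleader constraints, provided that the symmetries preserve the primal graph.

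# 1 Introduction

A user who lists the solutions of a symmetric CSP rarely wants to see every symmetric copy. The usual remedy is to choose some symmetries and post a lexleader constraint for each (Crawford et al., 1996). This shortens the output, but it may lengthen the wait between one solution and the next.

Januschowski, Smith and van Dongen (2010) asked whether that wait stays polynomial. They considered a family LEX of lexleader constraints, whose main members come from *involutions*, that is, from products of disjoint transpositions. Their Corollaries 8 and 9 state that constraints in LEX preserve polynomial delay in every conservative class. They name four applications: tractable conservative languages, perfect microstructures, the broken triangle property and bounded degree of cyclicity. Their proof has a gap, which we exhibit in Example 1. We determine how much of the statement is true.

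**Main Contribution.** Suppose that we post lexleader constraints for $a$ involutions and $b$ unrestricted variable symmetries, with the variable order given in the input. Assuming $\mathcal P\neq\mathcal{NP}$, we prove that polynomial delay is preserved in every tractable conservative class *if and only if*
$$a+2b\le 2 .$$
The algorithm for the positive case may use exponential space. The lower bound excludes even algorithms whose total time is polynomial in the size of the input and the output.

The reason for the threshold is an unconditional jump in pruning power. On $n$ variables, two involutions always leave at least a $1/(4n)$ fraction of the solutions. Three involutions can reduce $2^{n^{\Omega(1)}}$ solutions to one.

The four applications split into two pairs. In the following table, the negative entries assume $\mathcal P\ne\mathcal{NP}$.

| Class | Number of involutions that preserves polynomial delay |
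|---|---|
| Broken triangle property | two, but not three |
| Perfect microstructure | two, but not three |
| Finite tractable conservative language | any fixed number, but in general not polynomially many |
| Bounded degree of cyclicity, with symmetries that preserve the primal graph | any fixed number, but not polynomially many |

The lower bound for polynomially many constraints also holds if the order is first adapted to the CSP by any polynomial-time rule.

**Structure of the Paper.** Sections 2 and 3 give notation and related work. Section 4 proves the positive half of the threshold, and Section 5 proves the lower bound, which is our main result. Section 6 treats languages and bounded degree of cyclicity.

# 2 Notation and Definitions

A CSP has variables $\mathcal X$, ordered as $x_1\prec\dots\prec x_n$, with finite integer domains. Domains and problem-specific constraints are listed explicitly. We regard assignments as functions on variables and compare them lexicographically. A class of CSPs is *tractable* if its satisfiability problem is in $\mathcal P$, and *conservative* if it is closed under domain reductions. An algorithm has *polynomial delay* if it takes polynomial time before its first output, between outputs, and after its last output.

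A *literal* is a variable-value pair. The *microstructure complement* (MSC) is the hypergraph on the literals whose edges are the forbidden tuples and the pairs of literals of one variable. A *symmetry* is a permutation $\sigma$ of $\mathcal X$ such that $(x,d)\mapsto(\sigma x,d)$ is an automorphism of the MSC. If $s$ is a solution, then so is $s\circ\sigma$. The *lexleader constraint* for $\sigma$ is
$$s\le_{lex}s\circ\sigma .$$
If $\sigma$ is an involution, then this constraint lies in LEX once redundant pairs are dropped (Januschowski et al., 2010, Section 4.1).

A list of symmetries has *type* $(a,b)$ if it consists of $a$ involutions and $b$ symmetries on which no condition is placed. Repetitions are allowed. A *survivor* is a solution that satisfies the lexleader constraint of every symmetry in the list. The least solution is always a survivor.

For a binary CSP, the *microstructure* is the complement graph of the MSC. A binary CSP has the *broken triangle property* (BTP) if its variables can be arranged in some order with the following property: for any two compatible literals and any variable later than both, the two sets of values of that variable that the literals support are comparable under inclusion. This order need not be $\prec$. The CSPs with the BTP form a tractable conservative class (Cooper et al., 2010). So do those whose microstructure is a perfect graph (Salamon and Jeavons, 2008).

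The *primal graph* joins two variables when they share a scope. We write $[E]$ for the truth value, 0 or 1, of a condition $E$.

# 3 Related Work

Finding the least string in an orbit is $\mathcal{NP}$-hard (Babai and Luks, 1983). Narodytska and Walsh (2013) and Anders et al. (2024) give barriers for other ways of choosing representatives. These results concern complete symmetry breaking, whereas our survivors can be recognised in linear time per symmetry.

Propagating a conjunction of lexleader constraints is $\mathcal{NP}$-hard (Bessière et al., 2004), even for adjacent row and column swaps in a matrix (Katsirelos et al., 2009). The latter reduction uses a growing number of constraints, together with domain reductions that are not symmetric. Hardness of propagation does not imply hardness of enumeration: constraints in LEX alone have polynomial delay (Januschowski et al., 2010, Theorem 6). Our results do not affect that theorem.

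The closest work is by Scheder and Tantow (2025). They prove that finding a lexicographic local minimum in the orbit of a string is PLS-complete, using a number of involutions that grows with the input. Like them, we use the variable order to program a local search. However, finding one survivor is easy in a tractable conservative class, so our reduction must control all local minima, and it must do so with three permutations. For one permutation, a local minimum can be found in polynomial time (Kołodziejczyk and Thapen, 2024). Scheder and Tantow prove this by looking at the first non-constant cycle, and our Lemma 2 extends that idea to two involutions.

We also use two standard devices. One is a queue that evens out the delay of an enumeration (see e.g. Capelli and Strozecki, 2019). The other is the lamplighter construction from group theory, in which a moving head changes one register at a time.

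# 4 CSPs with at Most Two Lexleader Constraints

This section shows that one symmetry, or two involutions, always preserve polynomial delay. We first explain why a new argument is needed.

The algorithm of Januschowski et al. assigns the variables in order and maintains generalised arc consistency (GAC) on the lexleader constraints. At each node, it asks an oracle whether the original CSP has a solution within the current domains. The proof of their Theorem 7 claims that a positive answer guarantees a survivor below the node.

**Example 1.** *Take four Boolean variables with $x_1=x_3$ and $x_2\ne x_4$. The involution $(x_1\,x_3)(x_2\,x_4)$ gives the constraint $[x_1,x_2]\le_{lex}[x_3,x_4]$. After $x_1=0$ and $x_2=1$, GAC removes no value, since both $0101$ and $0110$ satisfy this constraint. The oracle answers yes, since $0100$ is a solution. But this is the only solution below the node, and it is not a survivor.*

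Proposition 11 will show that such dead ends are hard to recognise with only two involutions. We therefore count survivors instead. A *descent* is a sequence $s_0>_{lex}s_1>_{lex}\dots>_{lex}s_L$ in which each term is obtained by composing the previous one with a symmetry from the list.

**Lemma 2.** *For one symmetry, or for two involutions, every descent has $L<2n$.*

*Proof.* A descent cannot use the same involution twice in a row. In both cases it therefore applies $\sigma,\tau,\sigma,\dots$ alternately, where either $\sigma=\tau$ or both are involutions. Continue this alternation for ever, and put $\rho=\sigma\tau$. Then
$$s_{2i}(x)=s_0(\rho^ix),\qquad s_{2i+1}(x)=s_0(\rho^i\sigma x).$$
Since $\sigma\rho\sigma^{-1}\in\{\rho,\rho^{-1}\}$, the variables $x$ and $\sigma x$ lie on cycles of $\rho$ of equal length. So each sequence $j\mapsto s_j(x)$ is periodic, with period at most $2n$.

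Suppose that $L\ge2n$, and let $x$ be the first variable whose sequence is not constant. Earlier variables never change, so $s_0(x)\ge s_1(x)\ge\dots\ge s_L(x)$. A periodic sequence that never increases during a full period is constant, which is a contradiction. □

**Corollary 3.** *For one symmetry, or for two involutions, at least $M/(4n)$ of the $M$ least solutions are survivors.*

*Proof.* Follow a maximal descent from each of these solutions. It ends in a survivor, which is again among the $M$ least solutions. A descent is determined by its end, its length and the last symmetry used. Hence at most $4n$ descents share an end. □

**Theorem 4.** *Let $P$ be a tractable conservative class. For any variable order, and for one symmetry or two involutions, the survivors of an instance of $P$ can be listed in lexicographic order with polynomial delay.*

*Proof.* Run a backtrack search on the original CSP and test each node for satisfiability. As $P$ is tractable and conservative, this generates all solutions in lexicographic order with polynomial delay. Put the survivors in a queue, and output the head of the queue after every $4n$ generated solutions. By Corollary 3, the queue is not empty at those times. When the search ends, output the rest of the queue. □

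# 5 CSPs with Three Lexleader Constraints

This section proves the lower bound. We define a set of states with a few moves between them. We then order the states so that the local minima encode an $\mathcal{NP}$-complete problem. Finally, we build a CSP whose solutions are the states and whose symmetries include the moves.

## 5.1 States and Moves

We reduce from positive 1-in-3 satisfiability (Schaefer, 1978). An instance $\varphi$ consists of clauses of three variables, and asks for an assignment that makes exactly one variable true in each clause.

Introduce one *register* with values in $\mathbb Z_3$ for each variable and each clause. Number the $m$ registers $3,\dots,m+2$, and let $Z=\mathbb Z_3^m$. For a clause $c$ and $l\in\{0,1,2\}$, let $v(c,l)$ be the variable in position $l$ of $c$. Define two bit strings of equal length,
$$A(z)=\big([z_c=l]\big)_{c,l},\qquad B(z)=\big([z_{v(c,l)}\ne0]\big)_{c,l}.$$
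The string $A(z)$ selects one position in each clause, and $B(z)$ marks the true positions. So $\varphi$ is satisfiable if and only if $A(z)=B(z)$ for some $z\in Z$.

Let $N$ be the least even number with $N\ge m+5$. The set of *locations* is $T=\mathbb Z_N\times\{+1,-1\}$, and the set of *states* is $\Omega=T\times Z$. Let $e_j\in Z$ be the unit vector of register $j$ if $3\le j\le m+2$, and let $e_j=0$ for the other $j\in\mathbb Z_N$. The *moves* are the permutations
$$\begin{aligned}
\alpha(j,\varepsilon,z)&=(j+(-1)^j,\ \varepsilon,\ z), &\qquad \gamma(j,\varepsilon,z)&=(j,\ -\varepsilon,\ z-\varepsilon e_j),\\
\beta(j,\varepsilon,z)&=(j-(-1)^j,\ \varepsilon,\ z), &\qquad \delta(j,\varepsilon,z)&=(j+\varepsilon,\ \varepsilon,\ z).
\end{aligned}$$
The moves $\alpha,\beta,\gamma$ are involutions. At every state, $\delta$ agrees with $\alpha$ or with $\beta$.

The *track* is the directed cycle of locations
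$$(2,+)\to(3,+)\to\dots\to(N-2,+)\to(N-2,-)\to\dots\to(2,-)\to(2,+).$$
Its two turns are made by $\gamma$ and its other steps by $\delta$. None of these steps changes $z$. Six locations lie off the track, namely those with $j\in\{-1,0,1\}$. We name three of them:
$$p=(0,+),\qquad q=(1,+),\qquad r=(0,-).$$

## 5.2 Ordering the States

**Definition 5** (Probe). *A probe is a function $f:\Omega\to\{0,1,2\}$ such that $f(t,\cdot)$ depends on at most one register for every location $t$, and is constant for all but at most three locations.*

We give each state $(t,z)$ a bit string, its *label*, by concatenating the following groups of Boolean probes.

1. The bit $[t\in\{(-1,+),(1,-)\}]$.
2. The bit $[t\in\{p,q,r\}]$.
3. The string $A(z)B(z)$ if $t=p$, the string $B(z)B(z)$ if $t=q$, the string $A(z)A(z)$ if $t=r$, and zeros otherwise.
4. The bit $[t\in\{q,r\}]$.
5. The bit $[t=(-1,-)]$.
6. One block for each register $j$, in increasing order, and each $c\in\{+1,-1\}$. The block consists of the bits $[t=t'\text{ and }z_j=c]$, where $t'$ runs once along the track and ends at $(j,c)$.
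7. The bits $[t=t']$, where $t'$ runs once along the track and ends at $(2,+)$.

Group 3 tests the formula, and the other groups remove unwanted local minima. Let $\omega_0=(2,+,0)$. We call a state *accepting* if it has the form $(p,z)$ with $A(z)=B(z)$.

**Lemma 6.** *At $\omega_0$ and at every accepting state, all four moves strictly increase the label. At every other state, $\gamma$ or $\delta$ strictly decreases it. Each of $\{\alpha,\beta,\gamma\}$ and $\{\gamma,\delta\}$ generates a group that is transitive on $\Omega$.*

*Proof.* First, let $t\neq p$ be off the track. We check that $\delta$ decreases the label.

- From $(-1,+)$ and $(1,-)$, it leads to $p$ and $r$, and clears group 1.
- From $q$ and $r$, it leads to $(2,+)$ and $(-1,-)$. Group 1 stays zero and group 2 is cleared.
- From $(-1,-)$, it leads onto the track. Groups 1–4 stay zero and group 5 is cleared.

Next, let $t$ be on the track, so that groups 1–5 are zero. Suppose that $z\ne0$. Let $j$ be the first non-zero register and put $c=z_j$. The first 1 of the label lies in block $(j,c)$. If $t\ne(j,c)$, then a step along the track shifts this 1 one place to the right. If $t=(j,c)$, then $\gamma$ stays on the track, sets $z_j$ to 0 and changes no other register, so the first 1 moves to a later block or to group 7. In both cases the label decreases.

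If $z=0$ and $t\ne(2,+)$, then a step along the track shifts the 1 in group 7 to the right. The label of $\omega_0$ is $0\dots01$, and every other label has an earlier 1. No move fixes a state, so every move increases the label of $\omega_0$.

Finally, let $t=p$. No move changes $z$ here. The move $\beta$ sets group 1 and so increases the label. The moves $\alpha$ and $\delta$ lead to $q$. By groups 3 and 4, they increase the label if $A(z)\le_{lex}B(z)$, and decrease it otherwise. The move $\gamma$ leads to $r$. It increases the label if $B(z)\le_{lex}A(z)$, and decreases it otherwise. This proves the first two claims.

From any state, repeated use of $\delta$ reaches the track, and the decreasing steps above then lead to $\omega_0$. Each step by $\delta$ can be replaced with a step by $\alpha$ or $\beta$. This proves transitivity. □

## 5.3 Building the CSP

Let $H$ be the group of permutations of $T$ that commute with $(j,\varepsilon)\mapsto(j+2,\varepsilon)$. Such a permutation is determined by the images of four locations, so $|H|\le(2N)^4$. Let $G$ be the group of all maps
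$$g(t,z)=\big(h_g(t),\ z+\lambda_g(t)\big),\qquad h_g\in H,\quad\lambda_g:T\to Z .$$
It contains the four moves.

Although $G$ is exponentially large, its orbits on probes are small. If $f$ is a probe, then $f\circ g$ is a probe, and it is determined by $h_g$ and at most three entries of the vectors $\lambda_g(t)$. So the orbit of $f$ has at most $27|H|$ members, and we can list it in polynomial time.

For a location $t$ and a register $j$, let $R_{t,j}$ be the probe that equals $z_j$ at location $t$ and 0 elsewhere. We call the members of the orbits of the $R_{t,j}$ *register probes*. Let $\mathcal F$ consist of the register probes and the orbits of all probes in the label.

The CSP $C_\varphi$ has two variables $x_{h,f}$ and $y_{h,f}$ for each $h\in H$ and $f\in\mathcal F$. Each state $\omega=(t,z)$ defines an assignment
$$s_\omega(x_{h,f})=f(\omega),\qquad s_\omega(y_{h,f})=\big(h(t),f(\omega)\big),$$
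where pairs are encoded as integers in a fixed way. The domain of a variable is the set of values it takes in these assignments. There is a binary constraint between any two $y$-variables, and between each $x_{h,f}$ and its partner $y_{h,f}$. Each constraint allows exactly the pairs that occur in some $s_\omega$. We can construct $C_\varphi$ in polynomial time, since at each location two variables depend on at most two registers.

The *cell* of a literal of a $y$-variable is the set of states $\omega$ for which $s_\omega$ contains that literal. Every cell has the form
$$\{t\}\times\{z: z_j\in E\},\qquad\emptyset\ne E\subseteq\mathbb Z_3. \tag{1}$$
Two distinct $y$-literals are adjacent in the microstructure exactly when their cells meet.

**Lemma 7.** *The map $\omega\mapsto s_\omega$ is a bijection from $\Omega$ to the solutions of $C_\varphi$. For each $g\in G$ there is a symmetry $\sigma_g$ with $s_\omega\circ\sigma_g=s_{g(\omega)}$ for all $\omega$. If $g$ is an involution, then so is $\sigma_g$.*

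*Proof.* Every $s_\omega$ is a solution, and its $y$-variables determine $\omega$. Conversely, the cells of a solution meet pairwise, so they have a common location $t$. For each $j$, the cell belonging to $y_{\mathrm{id},R_{t,j}}$ fixes a value $z_j$. Any other cell of the solution has the form (1) and meets the cell that fixes its register, so it contains $(t,z)$. The solution therefore agrees with $s_{(t,z)}$ on the $y$-variables, and hence on their partners.

Let $\sigma_g$ replace the index $(h,f)$ of every variable by $(h\circ h_g,\ f\circ g)$. The identity $s_\omega\circ\sigma_g=s_{g(\omega)}$ follows from the definition of $s_\omega$. Since $g$ permutes $\Omega$, this identity shows that $\sigma_g$ preserves domains and allowed pairs. If $g^2$ is the identity, then so is $\sigma_g^2$. □

**Lemma 8.** *The CSP $C_\varphi$ has the BTP and a perfect microstructure.*

*Proof.* For the BTP, put the $y$-variables of register probes first, the other $y$-variables next, and the $x$-variables last. Consider two compatible literals and a later variable.

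If the later variable is an $x$-variable, then it is constrained with at most one of the two literals. The other literal supports its whole domain.

Otherwise all three variables are $y$-variables. Each literal supports the values that the later variable takes on its cell. The two cells meet, say at location $t$, so the two sets of supported values meet. If the later probe is Boolean, then both sets lie in a set of size two, so they are comparable. If it is a register probe, then so are the two earlier probes, and each of the two cells either fixes a register or equals $\{t\}\times Z$. Each set is then a singleton or contains every value available at $t$. Again the sets are comparable.

For perfection, we start with the graph on the $y$-literals. Assign each literal to a pair $(t,j)$ as in (1), choosing $j$ arbitrarily if $E=\mathbb Z_3$. Among the literals of one pair, those with $|E|\ge2$ form a clique, and the neighbours of any literal with $|E|=1$ form a clique. So these literals induce a chordal graph. Literals with the same $t$ and different $j$ are adjacent, and literals with different $t$ are not. The graph is thus a disjoint union of joins of chordal graphs, and is perfect. Its complement is perfect too (Lovász, 1972).

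We obtain the MSC from this complement by adding the $x$-variables one at a time. The literals of $x_{h,f}$ and $y_{h,f}$ induce the complement of a bipartite graph, which is perfect. This graph is glued to the rest along the clique formed by the literals of $y_{h,f}$. Gluing along a clique preserves perfection. Hence the MSC is perfect, and so is the microstructure. □

## 5.4 The Lower Bound

We can now prove our main result.

**Theorem 9.** *Fix $a,b\geq0$ with $a+2b\ge3$. Given a CSP, a variable order and a list of symmetries of type $(a,b)$, it is $\mathcal{NP}$-complete to decide whether there is more than one survivor. This holds for binary CSPs that have the BTP and a perfect microstructure, and whose solutions form a single orbit under the group generated by the list.*

*Proof.* Two survivors form a certificate, so the problem is in $\mathcal{NP}$.

For hardness, take $C_\varphi$. Begin the order with the variables $x_{\mathrm{id},f}$, where $f$ runs through the probes of the label. Repeated probes are skipped, which changes no comparison. The remaining variables follow in any order. If two states have different labels, then their solutions compare as the labels do.

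If $a\ge3$, use $\sigma_\alpha,\sigma_\beta,\sigma_\gamma$, with repetitions as needed. Otherwise $b\ge1$ and $a+b\ge2$. In that case, put $\sigma_\delta$ in one unrestricted place of the list and $\sigma_\gamma$ in all other places.

By Lemmas 6 and 7, the solutions form one orbit, and the survivors correspond to $\omega_0$ and the accepting states. So there is a second survivor if and only if $\varphi$ is satisfiable. Lemma 8 gives the remaining properties. □

Since there is only one orbit, it is also co$\mathcal{NP}$-hard on these instances to decide whether three constraints in LEX break the symmetry completely. For unsatisfiable $\varphi$, they leave one of $2N\cdot3^m$ solutions, while $n$ is polynomial in $m$. So Corollary 3 has no analogue for three involutions.

**Corollary 10.** *Assume $\mathcal P\ne\mathcal{NP}$, and let the variable order be part of the input. Lists of type $(a,b)$ preserve polynomial delay in every tractable conservative class if and only if $a+2b\le2$. If $a+2b\ge3$, then the survivors of CSPs with the BTP and a perfect microstructure cannot be listed in time polynomial in the input and the output.*

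*Proof.* Theorem 4 covers $a+2b\le2$. For the other types, suppose that such a listing algorithm exists. Run it on the instance of Theorem 9 for the time it is allowed when there is one survivor. It halts with exactly one output if and only if $\varphi$ is unsatisfiable. □

The same construction shows why Theorem 4 does not try to avoid dead ends.

**Proposition 11.** *Given a CSP with the BTP and a perfect microstructure, a variable order and two involutions, it is $\mathcal{NP}$-complete to decide whether a given value of the first variable extends to a survivor.*

*Proof.* Use $C_\varphi$ with $\sigma_\alpha$ and $\sigma_\gamma$, and omit group 1 when forming the order. The first variable now equals 1 exactly at the locations $p,q,r$. The move $\gamma$ takes $q$ to $(1,-)$, and $\alpha$ takes $r$ to $(1,-)$. So no state at $q$ or $r$ survives. As before, $(p,z)$ survives if and only if $A(z)=B(z)$. □

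# 6 Adding Lexleader Constraints to Restricted Classes

This section treats the other two applications. We show that any fixed number of lexleader constraints is harmless there, under a mild condition in the structural case. We then show that polynomially many are not.

## 6.1 A Fixed Number of Constraints

We identify the variables with $1,\dots,n$ and write $S$ for the size of the instance. It suffices to decide whether a survivor exists within given reduced domains. Backtrack search then lists the survivors in lexicographic order, with polynomial delay and in polynomial space.

A *test* is a pair $(\sigma,\theta)$, where $\sigma$ is a symmetry from the list and $1\le\theta\le n+1$. Let $U$ be a $\sigma$-invariant set of variables. An assignment $s$ on $U$ *passes* the test if
$$\big(s(x)\big)_{x\in U,\,x<\theta}\ \le_{lex}\ \big(s(\sigma x)\big)_{x\in U,\,x<\theta},$$
and it *ties* the test if equality holds. A lexleader constraint is a test with $U=\mathcal X$ and $\theta=n+1$. We use two observations.

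*Splitting.* Partition $U$ into $\sigma$-invariant parts. If $s$ ties on $U$, then it ties on each part. If $s$ passes on each part, then it passes on $U$, because the first difference in $U$ is also the first difference in its part.

*Sharpening.* To sharpen $(\sigma,\theta)$, we either keep it, or replace it by $(\sigma,x)$ for some $x\in U$ with $x<\theta$. In the second case we also fix values $d<d'$ for $x$ and $\sigma x$ by reducing their domains. An assignment within the new domains that passes the new test passes the old one. An assignment that passes the old test lies within the domains of some sharpening and *ties* it: take $x$ to be the first difference, if there is one. A list of $i$ tests has $S^{O(i)}$ sharpenings.

For languages, this already gives an algorithm.

**Proposition 12.** *Fix $k$ and a finite tractable constraint language that contains all unary relations on its domain. For any variable order and any $k$ symmetries, the survivors of a CSP over this language can be listed with polynomial delay.*

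*Proof.* For each sharpening, ask for a solution that ties all tests. Ties are equalities between variables. Identifying these variables gives another CSP over the same language. □

Identifying variables destroys bounded degree of cyclicity, so that class needs a different argument. We require the symmetries to be automorphisms of the primal graph. This is automatic if every non-unary constraint forbids some assignment from the domains, because the primal graph can then be read from the MSC. We may assume that every variable lies in a scope.

We use two published facts.

- A CSP with degree of cyclicity at most $w$ has a tree decomposition in which each bag is covered by $w$ scopes, and adjacent bags meet inside one scope (Gyssens et al., 1994).
- For a connected graph, one can compute in polynomial time an isomorphism-invariant rooted tree decomposition whose bags induce connected subgraphs without clique separators (Leimer, 1993; Elberfeld and Schweitzer, 2016; stated as Theorem 6 by Grohe et al., 2018).

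We apply the second fact to each component of the primal graph, and join the results under a root with an empty bag. Each of our bags lies on one side of every edge of the first decomposition, because those edges give separations along cliques. It therefore lies within a bag of the first decomposition, and is covered by $w$ scopes.

Let $B_u$ be the bag of node $u$. Let $N_u$ be the set of variables whose highest bag is $B_u$, and let $V_u$ be the union of these sets over the subtree of $u$. We discard nodes with $V_u=\emptyset$. Each symmetry acts on the rooted tree. Either it *fixes* $u$, and preserves $V_u$ and $N_u$, or it maps $V_u$ to a set disjoint from $V_u$.

Given values $b$ for some other variables, we call an assignment $s$ on $U$ *consistent with $b$* if it lies within the current domains and $s\cup b$ satisfies every constraint whose scope meets $U$. We solve the following problem by induction on $i$.

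> $Q_i$: Given a node $u$, an assignment $b$ to the bag of its parent, reduced domains, and at most $i$ tests whose symmetries fix $u$, is there an assignment on $V_u$ that is consistent with $b$ and passes the tests?

At the root, $b$ is empty. The next lemma handles the subtrees that some symmetry moves.

**Lemma 13.** *Consider a node $u$, an assignment $b$ to $B_u$, and $i\ge1$ tests whose symmetries fix $u$. Let $W$ be the union of the sets $V_c$ over the children $c$ of $u$ that are moved by at least one of these symmetries. With $S^{O(i)}$ time and calls to $Q_{i-1}$, we can decide whether some assignment on $W$ is consistent with $b$ and passes the tests.*

*Proof.* The set $W$ is invariant under the $i$ symmetries. Suppose that a suitable assignment exists, and let $s$ be the least one. Choose a sharpening whose domains contain $s$ and whose tests $s$ ties. Then $s$ is also the least suitable assignment for the sharpened problem, in which we now work.

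We recover $s(x)$ for $x\in W$ in increasing order. On reaching $x$, we call the following variables *pinned*: all $x'\in W$ with $x'<x$, and, for each test $(\sigma,\theta)$, all $\sigma x'$ with $x'\in W$ and $x'<\min(x,\theta)$. We know their values under $s$, because $s$ ties the tests.

Let $x\in V_c$. We find the least $d$ for which some assignment $s'$ on $V_c$ with $s'(x)=d$

- is consistent with $b$,
- agrees with $s$ on the pinned variables, and
- passes the tests whose symmetries fix $c$.

There are fewer than $i$ such tests, so calls to $Q_{i-1}$ find $d$. The restriction of $s$ qualifies, so $d\le s(x)$.

Suppose that $d<s(x)$, and extend $s'$ to $W$ by the values of $s$. No scope meets the sets of two different children, so $s'$ is consistent with $b$. It agrees with $s$ before $x$, so $s'<_{lex}s$. We show that it passes each test $(\sigma,\theta)$.

If $\sigma$ fixes $c$, then $s'$ passes on $V_c$ and ties on $W\setminus V_c$, so it passes by splitting. If $\sigma$ moves $c$, then all comparisons before $\min(x,\theta)$ involve pinned variables and remain ties. This settles the case $\theta\le x$. If $x<\theta$, then $\sigma x\notin V_c$, and
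$$s'(x)=d<s(x)=s(\sigma x)=s'(\sigma x).$$
So $s'$ passes every test, which contradicts the choice of $s$. Hence $d=s(x)$.

We run this procedure for every sharpening. We abandon a run if pinned values conflict or no $d$ exists, and we check each completed assignment directly. □

**Theorem 14.** *Fix $k\ge1$ and $w$. Consider CSPs with degree of cyclicity at most $w$, with any variable order and any $k$ symmetries that preserve the primal graph. The survivors can be listed in lexicographic order, in polynomial space and with delay $S^{O(k(k+w))}$.*

*Proof.* To solve $Q_i$, we try every sharpening on $V_u$. Let $\Phi$ be the set of nodes in the subtree of $u$ that are fixed by the symmetries of all the tests. It is a subtree containing $u$. For $f\in\Phi$, let $W_f$ be the set defined in Lemma 13, which is empty if there are no tests. The sets $N_f$ and $W_f$ partition $V_u$ into invariant parts.

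There are $S^{O(w)}$ candidate assignments to $B_f$. Indeed, its variables outside $V_u$ take their values from $b$, and the others take their values from rows of at most $w$ constraint tables. We call a candidate *good* if

- it satisfies the constraints whose scopes lie in $B_f$ and meet $V_u$,
- on $N_f$, it lies within the domains and passes the tests, and
- some assignment on $W_f$ is consistent with it and passes the tests.

Lemma 13 decides the last condition. Dynamic programming on $\Phi$ then decides whether there are good candidates, one for each node, that agree on adjacent bags.

A solution of $Q_i$ ties some sharpening, and by splitting it yields such candidates. Conversely, combine such candidates with their assignments on the sets $W_f$. Each scope that meets $V_u$ either meets some $W_f$ or lies in some $B_f$ with $f\in\Phi$. So the combined assignment is consistent with $b$, and it passes the tests by splitting.

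Thus $Q_0$ takes time $S^{O(w)}$, and $Q_i$ takes $S^{O(i+w)}$ time and calls to $Q_{i-1}$. Applying $Q_k$ at the root proves the theorem. □

## 6.2 Polynomially Many Constraints

Januschowski et al. allow the variable order to be adapted to the CSP. We show that this does not rescue their statement. Let $C_n$ consist of $n$ disequalities on disjoint pairs of Boolean variables. This CSP belongs to all four kinds of classes that we have considered.

**Proposition 15.** *Fix any polynomial-time rule that orders the variables of $C_n$. Given $C_n$ in this order and a list of involutions among its symmetries, it is $\mathcal{NP}$-complete to decide whether there is more than one survivor.*

*Proof.* Name the pairs $\{z_i,\bar z_i\}$ so that $z_i\prec\bar z_i$ and $z_1\prec\dots\prec z_n$. Solutions then compare as their strings $z_1\dots z_n$ do. Take a 3-CNF formula on $z_4,\dots,z_{n-1}$ with three distinct variables in each clause, and read $\bar z_i$ as the negation of $z_i$. We use the following involutions.

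- For $i\le3$, use $(z_i\,\bar z_i)$. This enforces $z_i=0$.
- For $4\le i<n$, use $(z_i\,z_n)(\bar z_i\,\bar z_n)$. This enforces $z_i\le z_n$.
- For each clause $\ell_1\vee\ell_2\vee\ell_3$, use $(z_n\,\bar z_n)\prod_{i=1}^3(z_i\,\ell_i)(\bar z_i\,\bar\ell_i)$.

Let $z_1=z_2=z_3=0$. If a clause is true, then its involution puts a 1 among the first three positions, so its constraint holds. If the clause is false, then the involution changes only position $n$, so its constraint says $z_n=0$. The survivors are therefore the all-zero string and the satisfying assignments of the formula extended by $z_n=1$. □

# 7 Conclusion

For a given variable order, and assuming $\mathcal P\ne\mathcal{NP}$, tractability and conservativity guarantee polynomial delay for two involutions or one arbitrary variable symmetry, and for no longer list. The limit is reached by CSPs with the broken triangle property and a perfect microstructure. Finite tractable conservative languages allow any fixed number of lexleader constraints. So does bounded degree of cyclicity, when the symmetries preserve the primal graph.

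We leave two questions open. The first is whether Theorem 14 extends to bounded treewidth when all the symmetries are involutions. The second is whether a variable order chosen by the algorithm can restore polynomial delay for three involutions in every tractable conservative class.

# References

- M. Anders, S. Brenner and G. Rattan. The complexity of symmetry breaking beyond lex-leader. *CP*, 2024.
- L. Babai and E. Luks. Canonical labeling of graphs. *STOC*, 1983.
- C. Bessière, E. Hebrard, B. Hnich and T. Walsh. The complexity of global constraints. *AAAI*, 2004.
- F. Capelli and Y. Strozecki. Incremental delay enumeration: space and time. *Discrete Applied Mathematics*, 2019.
- M. Cooper, P. Jeavons and A. Salamon. Generalizing constraint satisfaction on trees: hybrid tractability and variable elimination. *Artificial Intelligence*, 2010.
- J. Crawford, M. Ginsberg, E. Luks and A. Roy. Symmetry-breaking predicates for search problems. *KR*, 1996.
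- M. Elberfeld and P. Schweitzer. Canonizing graphs of bounded tree width in logspace. *STACS*, 2016.
- M. Grohe, D. Neuen, P. Schweitzer and D. Wiebking. An improved isomorphism test for bounded-tree-width graphs. arXiv:1803.06858, 2018.
- M. Gyssens, P. Jeavons and D. Cohen. Decomposing constraint satisfaction problems using database techniques. *Artificial Intelligence*, 1994.
- T. Januschowski, B. M. Smith and M. R. C. van Dongen. Symmetry breaking with polynomial delay. arXiv:1012.5585, 2010.
- G. Katsirelos, N. Narodytska and T. Walsh. Breaking generator symmetry. arXiv:0909.5099, 2009.
- L. Kołodziejczyk and N. Thapen. The strength of the dominance rule. *SAT*, 2024.
- H.-G. Leimer. Optimal decomposition by clique separators. *Discrete Mathematics*, 1993.
- L. Lovász. Normal hypergraphs and the perfect graph conjecture. *Discrete Mathematics*, 1972.
- N. Narodytska and T. Walsh. Breaking symmetry with different orderings. arXiv:1306.5053, 2013.
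- A. Salamon and P. Jeavons. Perfect constraints are tractable. *CP*, 2008.
- T. Schaefer. The complexity of satisfiability problems. *STOC*, 1978.
- D. Scheder and J. Tantow. PLS-completeness of string permutations. arXiv:2505.02622, 2025.
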